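\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Aut}{\mathrm{Aut}_p}

\title{Binary Phase Retrieval: Box Relaxation from a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Binary phase retrieval asks for a two-valued signal with prescribed Fourier
magnitudes. Wong, Lou, Marchesini and Zeng proved that no new solutions appear
when the entries may range over the whole interval between two nonnegative
values. Their proof classifies the extreme points of a section of the box and
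applies the Krein--Milman theorem. We replace this argument by one identity: the
usual quadratic penalty for being non-binary is an explicit function of the
measurements. The proof takes a few lines and covers oversampling as well. The
identity also determines for which pairs of real values the relaxation is exact,
and shows that approximate solutions round to exact ones.
\end{abstract}

\noindent\textit{Keywords:} phase retrieval, binary signals, box relaxation,
Parseval's identity.

\section{Introduction}

In crystallography and diffraction imaging, a detector records the magnitude
$\abs{\F\vect x}$ of the Fourier transform of a signal $\vect x$, but not its
phase. The task of reconstructing $\vect x$, known as \textit{phase retrieval},
usually has many solutions, so prior knowledge is needed. A basic prior is that
the signal takes only two values $\alpha<\beta$. For computation, one would like
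to replace the discrete set $\{\alpha,\beta\}^N$ by the box $[\alpha,\beta]^N$.

Wong et al.~\cite[Theorem 4.1]{WLMZ} showed that this replacement is exact when
$0\le\alpha<\beta$. They first note that the measurements fix the sum and the
Euclidean norm of the signal. They then cut the box by a hyperplane, describe the
extreme points of the section by a perturbation argument, write a solution as a
convex combination of these points by the Krein--Milman theorem, and conclude by
strict convexity. We know of no other proof of the full statement in the
literature.

Related arguments occur in neighbouring problems. The closest is due to Huang and
Dokmani\'c \cite[Section 2.2]{HD}. They relax the turnpike problem to $[0,1]^N$,
impose the $\ell_1$ norm as an additional constraint, and deduce that an exact
solution $\vect z$ is binary from $\norm{\vect z}_1=\norm{\vect z}_2^2$. Wu and
Ghanem \cite[Proposition 1]{WG} express $\{0,1\}^N$ as the intersection of a box
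and a sphere. Elser \cite[Section 5]{Elser} uses the common norm of all $\pm1$
sequences to relax the magnitude constraints. For third-order data, Jaming and
Kolountzakis \cite[Proposition 2.7]{JK} show that a nonnegative integrable
function with the triple correlation of an indicator function is itself an
indicator function.

Our proof rests on the following formula. If $\vect u\in\mathbb R^N$ has
nonnegative entries and $\vect b=\abs{\F\vect u}$, then
\[
\sum_{k=0}^{N-1}(u_k-\alpha)(\beta-u_k)
=(\alpha+\beta)\,b_0-\frac1N\norm{\vect b}_2^2-N\alpha\beta .
\]
On the box, the left side vanishes exactly at the binary signals, while the right
side involves only the data. The ingredients are known. The two invariants are
those of \cite{WLMZ}. The quadratic is the one behind the Bhatia--Davis variance
inequality \cite{BD}, and for $\{0,1\}$ it is mentioned in \cite{WLMZ} as a
penalty to be minimized numerically. For those two values, our final step is the
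observation of \cite{HD}, and we do not claim to shorten that step. The point of
this paper is that the formula proves the whole theorem, with no additional
constraint and no convex geometry.

We make three contributions. (1) We give a short proof of the box relaxation
theorem at full strength, for any number $M\ge N$ of Fourier samples
(Theorem~\ref{thm:box}). (2) We use the same identity to treat values of
arbitrary sign, other sampling schemes and noise (Proposition~\ref{prop:sign},
Corollary~\ref{cor:schemes} and Proposition~\ref{prop:noise}). (3) We reduce the
characterization theorem of \cite{WLMZ} to three descriptions of one Gram matrix
(Theorem~\ref{thm:char}).

Section~\ref{sect:pre} fixes the notation and the measurement models.
Section~\ref{sect:box} states the main theorem and its extensions.
Sections~\ref{sect:char} and~\ref{sect:noise} concern the characterization and
noise, and Section~\ref{sect:conc} sums up. Proofs are collected in the
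appendices. That of the main theorem, in Appendix~\ref{app:box}, uses only
Parseval's identity \eqref{eq:parseval}.

\section{Preliminaries}\label{sect:pre}

\subsection{Notations}

Signals are indexed by $k=0,\dots,N-1$, and sums over $k$ run over this range
unless stated otherwise.
\begin{itemize}
\item The modulus $\abs{\vect x}$ and the product $\vect x\odot\vect y$ are taken
entrywise. We write $\norm{\vect x}_p$ for the $\ell_p$ norm and
$\norm{\vect x}_0$ for the number of nonzero entries.
\item For $M\ge N$, the $M$-point Fourier transform is
\[
(\F_M\vect x)_n=\sum_k x_k e^{-2\pi i kn/M},\qquad n=0,\dots,M-1,
\]
and $\F=\F_N$. For $0\le k,l<N$, the geometric sum
$\sum_{n=0}^{M-1}e^{-2\pi i(k-l)n/M}$ equals $M$ if $k=l$ and $0$ otherwise. This
gives Parseval's identity
\begin{equation}\label{eq:parseval}
\norm{\F_M\vect x}_2^2=M\norm{\vect x}_2^2 .
\end{equation}
\item With indices modulo $N$, periodic convolution and autocorrelation are
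\[
(\vect v*\vect x)_j=\sum_k v_kx_{j-k},\qquad
(\Aut(\vect x))_j=\sum_k x_{k+j}\overline{x_k}.
\]
\end{itemize}

\subsection{Sampling Schemes}

We consider the measurement models for which box relaxation is studied in
\cite{WLMZ}. Below, $L$ and $W$ are positive integers and $n=0,\dots,N-1$.
\begin{itemize}
\item \textbf{Classic and oversampled Fourier transform.} The data are
$\abs{\F_M\vect x}$, with $M=N$ and $M>N$, respectively.
\item \textbf{Short-time Fourier transform} (STFT). For a constant window of
length $W$, scaled to height $1$, and step $L$, the data are
\[
\Bigl|\sum_{k\in I_m}x_ke^{-2\pi ikn/N}\Bigr|,\qquad
I_m=\{k:\ 0\le k<N,\ 0\le mL-k<W\},
\]
for the integers $0\le m<(N+W-1)/L$.
\item \textbf{Frequency-resolved optical gating} (FROG). The data are
$\abs{\sum_k x_kx_{k+mL}e^{-2\pi ikn/N}}^2$ for the integers $0\le m<N/L$.
\end{itemize}

\section{Exactness of the Box Relaxation}\label{sect:box}

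For given measurements $\vect b$, the binary problem and its relaxation are
\begin{align}
&\text{find }\vect y\in\{\alpha,\beta\}^N\text{ with }
\abs{\F_M\vect y}=\vect b,\tag{P}\\
&\text{find }\vect y\in[\alpha,\beta]^N\text{ with }
\abs{\F_M\vect y}=\vect b.\tag{Q}
\end{align}
The main theorem says that the two problems have the same solutions whenever (P)
is solvable.

\begin{thm}\label{thm:box}
Let $0\le\alpha<\beta$ and $M\ge N$. Suppose that
$\vect x\in\{\alpha,\beta\}^N$ and $\vect y\in[\alpha,\beta]^N$ satisfy
$\abs{\F_M\vect x}=\abs{\F_M\vect y}$. Then $\vect y\in\{\alpha,\beta\}^N$, and
each of $\alpha$ and $\beta$ occurs as often in $\vect y$ as in $\vect x$.
\end{thm}

The case $M=N$ is \cite[Theorem 4.1]{WLMZ}. Oversampling is treated separately in
\cite[Theorem 4.11]{WLMZ}, for the values $\{0,1\}$, by padding with zeros.
Padding leaves the box when $\alpha>0$, and our proof does not need it.

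\begin{rem}
The proof uses only two numbers from the data, $b_0$ and $\norm{\vect b}_2$.
Neither suffices alone. For $\vect x=(1,0)$, the point $(1/2,1/2)$ of $[0,1]^2$
matches the first, and $(1/\sqrt2,1/\sqrt2)$ matches the second.
\end{rem}

\subsection{Values of arbitrary sign}

The assumption $\alpha\ge0$ serves only to recover $\sum_k y_k$ from its modulus.
This sum enters the penalty with coefficient $\alpha+\beta$, which explains why
the values $\pm1$ are also admissible \cite[Corollary 4.3]{WLMZ}. Up to scaling
and a change of sign, there are no further cases.

\begin{prop}\label{prop:sign}
For real $\alpha<\beta$ and $M\ge N\ge1$, the following are equivalent:
\begin{enumerate}
\item[(1)] for every $\vect x\in\{\alpha,\beta\}^N$, all solutions of {\rm(Q)}
with $\vect b=\abs{\F_M\vect x}$ lie in $\{\alpha,\beta\}^N$;
\item[(2)] $\alpha\beta\ge0$ or $\alpha+\beta=0$.
\end{enumerate}
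\end{prop}

\subsection{STFT and FROG measurements}

Theorem~\ref{thm:box} also extends \cite[Theorems 4.12 and 4.13]{WLMZ} from
$\{0,1\}$ to any two nonnegative values.

\begin{cor}\label{cor:schemes}
Let $0\le\alpha<\beta$, $\vect x\in\{\alpha,\beta\}^N$ and
$\vect y\in[\alpha,\beta]^N$. If the two signals have equal STFT data with
$W\ge L$, or equal FROG data, then $\vect y\in\{\alpha,\beta\}^N$.
\end{cor}

\section{Characterization and Regularization}\label{sect:char}

The binary penalty is not the only penalty fixed by the data. By the
characterization theorem of Wong et al., so is the $\ell_2$ norm of any periodic
convolution of the signal, and in particular that of any periodic finite
difference.

\begin{thm}[{\cite[Theorem 3.5]{WLMZ}}]\label{thm:char}
For $\vect x,\vect y\in\mathbb C^N$, each of the following conditions implies the
other two:
\begin{enumerate}
\item[(1)] $\abs{\F\vect x}=\abs{\F\vect y}$;
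\item[(2)] $\Aut(\vect x)=\Aut(\vect y)$;
\item[(3)] $\norm{\vect v*\vect x}_2=\norm{\vect v*\vect y}_2$ for all
$\vect v\in\mathbb C^N$.
\end{enumerate}
\end{thm}

The original proof uses two lemmas and four implications. With the classical
diagonalization of circulant matrices, the three conditions become statements
about the eigenvalues, the entries and the quadratic form of a single matrix.

\section{Rounding under Noise}\label{sect:noise}

A numerical solver returns a point of the box that fits the data only
approximately, and this point is then rounded. Since our proof is an identity, it
also bounds the penalty of such a point.

\begin{prop}\label{prop:noise}
Let $\vect x\in\{0,1\}^N$ with $s=\norm{\vect x}_0\ge1$, let $\vect y\in[0,1]^N$,
and put $\delta=\norm{\,\abs{\F\vect y}-\abs{\F\vect x}\,}_\infty$. Let $\vect z$
be obtained by rounding each entry of $\vect y$ to a nearest point of $\{0,1\}$.
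Then
\[
\norm{\vect y-\vect z}_1\le6\sqrt s\,\delta .
\]
If moreover $\delta\le1/(21s)$, then $\abs{\F\vect z}=\abs{\F\vect x}$.
\end{prop}

A tolerance of the same order $1/s$ appears in \cite[Proposition 5.2]{WLMZ},
where the autocorrelation is rounded before (Q) is solved.
Proposition~\ref{prop:noise} concerns the rounding of the signal afterwards.

\section{Conclusions}\label{sect:conc}

The box relaxation is exact because the Fourier magnitudes of a nonnegative
signal determine its binary penalty. This removes extreme points and convex
decompositions from the proof, and it carries over to oversampled and noisy data.
The magnitude constraint in (Q) remains nonconvex, and nothing here bounds the
cost of finding a solution.

\appendix

\section{Proof of Theorem~\ref{thm:box}}\label{app:box}

\begin{proof}
Let $\vect b=\abs{\F_M\vect x}=\abs{\F_M\vect y}$, and let $\vect u$ be either
$\vect x$ or $\vect y$. Then $\sum_k u_k=b_0$ because the entries are
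nonnegative, and $\sum_k u_k^2=\norm{\vect b}_2^2/M$ by \eqref{eq:parseval}.
Hence
\begin{equation}\label{eq:key}
\sum_k(u_k-\alpha)(\beta-u_k)
=(\alpha+\beta)\,b_0-\frac1M\norm{\vect b}_2^2-N\alpha\beta .
\end{equation}
The left side is zero for $\vect u=\vect x$, and therefore also for
$\vect u=\vect y$. Its terms are nonnegative, so every $y_k$ is $\alpha$ or
$\beta$. In both signals, the number of entries equal to $\beta$ is then
$(b_0-N\alpha)/(\beta-\alpha)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:sign} and Corollary~\ref{cor:schemes}}

\begin{proof}[Proof of Proposition~\ref{prop:sign}]
(2) $\Rightarrow$ (1). Let $\vect y$ solve (Q). If $\alpha\ge0$, apply
Theorem~\ref{thm:box}. If $\beta\le0$, apply it to $-\vect x$ and $-\vect y$. If
$\alpha+\beta=0$, the linear term drops out of \eqref{eq:key}. The identity then
holds without any sign condition, and $\vect y$ is binary as before.

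(1) $\Rightarrow$ (2). If (2) fails, then $\alpha<0<\beta$ and
$\abs\alpha\ne\beta$. Let $\gamma$ be the one of $\alpha,\beta$ with the smaller
modulus, so that $\alpha<-\gamma<\beta$. For $\vect x=(\gamma,\dots,\gamma)$, the
signal $-\vect x$ solves (Q) and is not in $\{\alpha,\beta\}^N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:schemes}]
Each nonempty $I_m$ consists of at most $N$ consecutive indices. Shifting them to
start at $0$ changes only phases, so the STFT data with index $m$ are the
$N$-point Fourier magnitudes of the block $(x_k)_{k\in I_m}$. By
Theorem~\ref{thm:box}, $y_k\in\{\alpha,\beta\}$ for all $k\in I_m$. Every index
$k$ lies in a measured block, since $m=\lceil k/L\rceil$ satisfies
$0\le mL-k<L\le W$ and hence $mL<N+W-1$.

The FROG data with $m=0$ give
$\abs{\F(\vect x\odot\vect x)}=\abs{\F(\vect y\odot\vect y)}$.
Theorem~\ref{thm:box} with the values $\alpha^2<\beta^2$ yields
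$y_k^2\in\{\alpha^2,\beta^2\}$. As $y_k\ge0$, we get $y_k\in\{\alpha,\beta\}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:char}}

\begin{proof}
Let $C=(x_{j-k})_{j,k}$ be the matrix of $\vect v\mapsto\vect v*\vect x$, and put
$G_{\vect x}=C^*C$. The convolution theorem,
$\F(\vect v*\vect x)=\F\vect v\odot\F\vect x$, says that
$C=\F^{-1}\operatorname{diag}(\F\vect x)\F$, and $\F/\sqrt N$ is unitary.
Therefore
\begin{equation}\label{eq:gram}
\begin{gathered}
G_{\vect x}=\F^{-1}\operatorname{diag}(\abs{\F\vect x})^2\,\F,\\
(G_{\vect x})_{jl}=\sum_k\overline{x_{k-j}}\,x_{k-l}=(\Aut(\vect x))_{j-l},
\qquad
\vect v^*G_{\vect x}\vect v=\norm{\vect v*\vect x}_2^2 .
\end{gathered}
\end{equation}
A Hermitian matrix is determined by its quadratic form. Thus each of (1), (2) and
(3) is equivalent to $G_{\vect x}=G_{\vect y}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:noise}}

\begin{proof}
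The zero frequency gives $\sum_k y_k\le s+\delta$. By \eqref{eq:parseval} and the
triangle inequality, $\sqrt s-\norm{\vect y}_2\le\delta$, so
\[
s-\norm{\vect y}_2^2\le2\sqrt s\,(\sqrt s-\norm{\vect y}_2)\le2\sqrt s\,\delta .
\]
Since $\min\{t,1-t\}\le2t(1-t)$ on $[0,1]$, we obtain
\[
\norm{\vect y-\vect z}_1\le2\sum_k y_k(1-y_k)
\le2(1+2\sqrt s)\,\delta\le6\sqrt s\,\delta .
\]

Now let $\delta\le1/(21s)$, and write $\vect b=\abs{\F\vect x}$ and
$\vect\eta=\abs{\F\vect z}-\vect b$. The entries of $\F$ have modulus $1$, so
\[
\norm{\vect\eta}_\infty\le\norm{\vect y-\vect z}_1+\delta
\le7\sqrt s\,\delta\le\frac1{3\sqrt s}.
\]
Reading off column $0$ in \eqref{eq:gram} gives
$\Aut(\vect x)=\F^{-1}(\vect b\odot\vect b)$, and likewise for $\vect z$ with
$\vect b+\vect\eta$ in place of $\vect b$. By Cauchy--Schwarz and
\eqref{eq:parseval}, $\frac1N\sum_n b_n\le\sqrt s$. Consequently
\[
\norm{\Aut(\vect z)-\Aut(\vect x)}_\infty
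\le\frac1N\sum_{n=0}^{N-1}\bigl(2b_n\abs{\eta_n}+\eta_n^2\bigr)
\le\frac23+\frac1{9s}<1 .
\]
Both autocorrelations have integer entries, so they coincide.
Theorem~\ref{thm:char} now gives $\abs{\F\vect z}=\abs{\F\vect x}$.
\end{proof}

\end{document}
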